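# Existence of Convex-Concave Local Saddle Points for a Monotone Augmented Lagrangian Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce an augmented Lagrangian for nonlinear programs with twice continuously differentiable data and an arbitrary closed constraint set. It is nondecreasing in the values of the inequality constraints and concave in its multipliers, one of which is a free symmetric matrix. On the constraint set it lies below the augmented Lagrangian of Zhao, Zhang, and Zhou. Under the second-order sufficient conditions relative to that set, and for all large penalty parameters, it has a local saddle point around which it is $C^{1,1}$ and strongly convex in the primal variable. No constraint qualification, strict complementarity, or strong second-order condition is assumed. A converse is also proved. Finally, for problems with $m$ inequality constraints only, we determine how many additional multipliers a monotone, locally convex Lagrangian needs if they must enter linearly: $m(m-1)/2$ for $m\le4$, while no finite number suffices for $m\ge5$.

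## 1. Introduction

We study the problem

$$
\min f(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (i=1,\dots,m),\quad h_j(x)=0\ \ (j=1,\dots,l),\quad x\in X. \tag{P}
$$

The functions $f,g_i,h_j$ are of class $C^2$ on $\mathbb R^n$, and $X\subseteq\mathbb R^n$ is nonempty and closed. With $G=(g_1,\dots,g_m)^T$ and $h=(h_1,\dots,h_l)^T$, the ordinary Lagrangian is

$$
L(x,\lambda,\mu)=f(x)+\lambda^TG(x)+\mu^Th(x),\qquad \lambda\in\mathbb R^m_+,\ \mu\in\mathbb R^l. \tag{1.1}
$$

When (P) is not convex, $L$ may have no saddle point, even locally. Hestenes [1], Powell [2], and Rockafellar [3] repaired this with quadratic penalty terms, and Sun, Li, and McKinnon [4] treated more general augmenting terms. Zhao, Zhang, and Zhou [5, Theorem 3.3] obtained a local saddle point for the function $L_r$ in (3.1) below under what they call the weak second-order sufficient conditions. These are the usual conditions on the critical cone, as opposed to the strong conditions on a subspace containing it. Results of this type, often with quadratic growth, are now available for conic and composite problems and for many augmenting terms; see [6–9].

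The saddle point in these results need not be convex-concave. Convexity in $x$ is what reduces the local problem to convex duality, and it has been obtained under stronger hypotheses. For $X=\mathbb R^n$, Rockafellar [10] showed that local strong convexity of the quadratic augmented Lagrangian, for large penalty parameters, is equivalent to the *strong* second-order conditions. Wang, Ding, Zhang, and Zhao [11] extended this equivalence to semidefinite programs. De Marchi and Mehlitz [9] point out the further difficulty of using local duality when the constraint set is nonconvex.

This leads to the question of whether the weak conditions already give a convex-concave saddle point for a suitable Lagrangian. We require that it keep the structure of $L_r$: it should be $f$ plus a problem-independent function of the constraint values and the multipliers, nondecreasing in $G(x)$. Such monotonicity is the defining property of price functions in general duality theory [12] and is one of the axioms in [7].

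We answer the question affirmatively. Theorem 3.3 constructs such a function $\mathcal L_r$, with $\mathcal L_r\le L_r$ on $X$, and improves [5, Theorem 3.3] in two respects. The hypothesis is weaker, because it takes the normals and the curvature of $X$ into account. The conclusion is stronger, because the saddle point is strongly convex-concave on a full neighborhood, even when $X$ is nonconvex. The resulting statement about $L_r$ alone is of a known type; the new assertion is the convex-concave structure beneath it. Theorem 3.5 shows that the hypothesis and the modulus of convexity are optimal for $\mathcal L_r$. Theorem 3.7 shows that additional multipliers cannot be avoided, and that from five inequality constraints on, finitely many linear ones are not enough.

Several ideas are borrowed. Our construction is a localized version of the proximal hull [13, Example 1.44], with an indefinite quadratic form in place of the squared norm. Lemma 3.2 is a variant of Finsler's lemma, whose polyhedral case is due to Martin and Jacobson [14]. The smoothness argument is the standard one for convex envelopes [15]. For quadratic programs, convex envelopes and quadratic underestimators of value functions have been related to copositive matrices in [16, 17].

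Section 2 fixes the notation and the second-order conditions. Section 3 defines the Lagrangian, proves the existence theorem, its converse, and the count of multipliers, and ends with an example.

## 2. Notation and Definitions

Let $N(x^*,\delta)$ be the closed Euclidean ball with center $x^*$ and radius $\delta$. Put $p=m+l+n$, let $\mathbb S^p$ be the space of symmetric $p\times p$ matrices, and set

$$
\Phi(x)=(G(x),h(x),x),\qquad K=\mathbb R^m_-\times\{0\}\times X,\qquad Y=\mathbb R^m_+\times\mathbb R^l\times\mathbb R^n. \tag{2.1}
$$

Thus $x$ is feasible exactly when $\Phi(x)\in K$. We write $z=(z_G,z_h,z_X)$ for the three blocks of $z\in\mathbb R^p$, and $y=(\lambda,\mu,\nu)$ for an element of $Y$. A function $\varphi$ is strongly convex with modulus $\gamma$ if $\varphi-\frac\gamma2\|\cdot\|^2$ is convex. It is $C^{1,1}$ if it has a Lipschitz gradient.

**Definition 2.1.** Let $\mathcal L(x,\pi)$ be defined for $x\in\mathbb R^n$ and $\pi$ in a set $\Omega$ of multipliers. A point $(x^*,\pi^*)\in X\times\Omega$ is a *local saddle point* of $\mathcal L$ if, for some $\delta>0$,

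$$
\mathcal L(x^*,\pi)\le\mathcal L(x^*,\pi^*)\le\mathcal L(x,\pi^*)\qquad\forall x\in X\cap N(x^*,\delta),\ \forall\pi\in\Omega. \tag{2.2}
$$

Given a feasible $x^*$ and $y^*=(\lambda^*,\mu^*,\nu^*)\in Y$, put

$$
z^*=\Phi(x^*),\quad A=\Phi'(x^*),\quad H=\nabla^2_{xx}L(x^*,\lambda^*,\mu^*),\quad I=\{i\mid g_i(x^*)=0\},\quad J=\{i\in I\mid\lambda_i^*>0\}.
$$

The cone $M(x^*)$ consists of all $d\ne0$ such that

$$
h'(x^*)d=0,\qquad\nabla g_i(x^*)^Td=0\ \ (i\in J),\qquad\nabla g_i(x^*)^Td\le0\ \ (i\in I\setminus J). \tag{2.3}
$$

The curvature of $X$ is measured by the second subderivative of its indicator function [13, Chapter 13]:

$$
\omega(d)=\liminf_{\substack{t\downarrow0,\ d'\to d\\ x^*+td'\in X}}\frac{-2\,\nu^{*T}d'}{t}. \tag{2.4}
$$

Here $\omega(d)=+\infty$ if $d$ is not tangent to $X$ at $x^*$. The function $\omega$ is lower semicontinuous and positively homogeneous of degree two.

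**Definition 2.2** (second-order sufficient conditions relative to $X$). These conditions hold at $(x^*,y^*)$ if $x^*$ is feasible and the following are true.

(1) We have $\nabla_xL(x^*,\lambda^*,\mu^*)+\nu^*=0$ and $\lambda_i^*g_i(x^*)=0$ for all $i$. Moreover, for some $C\ge0$,

$$
\nu^{*T}(x-x^*)\le C\|x-x^*\|^2\qquad\forall x\in X. \tag{2.5}
$$

(2) The number

$$
\gamma^*=\inf\{d^THd+\omega(d)\mid d\in M(x^*),\ \|d\|=1\} \tag{2.6}
$$

is positive, where $\inf\emptyset=+\infty$.

By (2.5), $\omega(d)\ge-2C\|d\|^2$ and $\omega(0)=0$. By compactness, (2) is equivalent to $d^THd+\omega(d)>0$ on $M(x^*)$.

The *weak second-order sufficient conditions* of [5] require (1) with $\nu^*=0$, together with $d^THd>0$ on $M(x^*)$. Since $\omega\ge0$ when $\nu^*=0$, they imply the conditions of Definition 2.2 for every $X$. The two notions coincide when $X=\mathbb R^n$.

## 3. Existence of Convex-Concave Local Saddle Points

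As in [4, 5], let $\sigma:\mathbb R^m\to\mathbb R$ satisfy the following assumptions:

- (A1) $\sigma(0)=0$, and $\sigma$ is positive elsewhere;
- (A2) in each coordinate $u_i$, $\sigma$ is nonincreasing for $u_i<0$ and nondecreasing for $u_i\ge0$;
- (A3) $\sigma$ is $C^1$ and $\nabla\sigma(0)=0$;
- (A4) $\sigma$ is $C^2$ near $0$ and $\nabla^2\sigma(0)$ is positive definite.

For $r>0$, the augmented Lagrangian of [5] is

$$
L_r(x,\lambda,\mu)=f(x)+\mu^Th(x)+\frac r2\|h(x)\|^2+\inf_{u+G(x)\le0}\{-u^T\lambda+r\sigma(u)\}. \tag{3.1}
$$

We first include the constraint $x\in X$ in the penalty. Let

$$
\tau(e)=\sigma(-e_G)+\tfrac12\|e_h\|^2+\tfrac12\|e_X\|^2,\qquad
\Pi_r(z,y)=\inf_{v\in K}\{y^T(z-v)+r\tau(z-v)\}. \tag{3.2}
$$

By (A4), $\sigma$ dominates a positive multiple of $\|u\|^2$ near $0$. By (A2), it is nondecreasing along rays from $0$. Hence there is $c_0>0$ with

$$
\tau(e)\ge c_0\min\{\|e\|^2,1\}\qquad\forall e\in\mathbb R^p. \tag{3.3}
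$$

For $Q\in\mathbb S^p$, define

$$
\widehat\Pi_r(z,y,Q)=\inf\sum_k\theta_k\Big[\Pi_r(z+\xi_k,y)+\tfrac12\xi_k^TQ\xi_k\Big]. \tag{3.4}
$$

The infimum is over all finite families with $\theta_k>0$, $\sum_k\theta_k=1$, $\sum_k\theta_k\xi_k=0$, and $\|\xi_k\|\le1/r$. The new Lagrangian is

$$
\mathcal L_r(x,y,Q)=f(x)+\widehat\Pi_r(\Phi(x),y,Q),\qquad(y,Q)\in Y\times\mathbb S^p. \tag{3.5}
$$

The function $\widehat\Pi_r$ does not involve $f$, $G$, or $h$. If $X=\mathbb R^n$, it does not depend on $z_X$, so $\mathcal L_r-f$ depends on $x$ only through $G(x)$ and $h(x)$. If $\sigma$ and $X$ are convex, Jensen's inequality shows that the choice $\nu=0$, $Q=0$ gives $L_r$ on $X$.

**Proposition 3.1.** *The following statements hold.*

(i) *$\Pi_r$ is continuous on $\mathbb R^p\times Y$. The infimum in (3.2) is attained, and minimizers can be chosen in a bounded set when $(z,y)$ ranges over a bounded set.*

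(ii) *$\widehat\Pi_r$ is finite, concave in $(y,Q)$, and nondecreasing in $r$ and in $z_G$.*

(iii) *$\sup_Q\widehat\Pi_r(z,y,Q)=\Pi_r(z,y)$.*

(iv) *$\mathcal L_r(x,y,Q)\le L_r(x,\lambda,\mu)$ for $x\in X$, and $\mathcal L_r(x,y,Q)\le f(x)$ for feasible $x$.*

*Proof.* The infimum in (3.2) splits into three blocks. In the first, we minimize $\lambda^Te+r\sigma(-e)$ over $e\ge z_G$. By (A2) and $\lambda\ge0$, we may restrict $e$ to the compact box $z_G\le e\le\max\{z_G,0\}$, which varies continuously with $z_G$. The second block equals $\mu^Tz_h+\frac r2\|z_h\|^2$. The third equals $\frac r2\operatorname{dist}^2(z_X+\nu/r,X)-\frac1{2r}\|\nu\|^2$. This proves (i), and the finiteness of $\widehat\Pi_r$ follows.

The function $\Pi_r$ is concave in $y$ and nondecreasing in $r$ and $z_G$. These properties pass to the infimum (3.4), whose terms are linear in $Q$ and whose admissible families shrink as $r$ grows. This proves (ii).

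The single point $\xi=0$ gives $\widehat\Pi_r\le\Pi_r$. Conversely, let $\varepsilon>0$. By continuity, for all large $\kappa$,

$$
\Pi_r(z+\xi,y)+\tfrac\kappa2\|\xi\|^2\ge\Pi_r(z,y)-\varepsilon\qquad(\|\xi\|\le1/r).
$$

Taking for $Q$ the identity multiplied by $\kappa$ proves (iii). For (iv), take $v_X=x$, respectively $v=\Phi(x)$, in (3.2). □

The next lemma supplies the matrix multiplier. We write $\mathrm{Id}$ for an identity matrix.

**Lemma 3.2.** *Let $B$ be a symmetric matrix and $D$ a matrix with the same number of columns. Let $\chi$ be lower semicontinuous and positively homogeneous of degree two, with values in $(-\infty,+\infty]$ and $\chi(0)=0$. Suppose that $d^TBd+\chi(Dd)>0$ for all $d\ne0$. Then, for all large $\kappa$, the matrix $B+\kappa D^TD$ is positive definite, and*

$$
Q=\kappa\,\mathrm{Id}-\kappa^2D(B+\kappa D^TD)^{-1}D^T \tag{3.6}
$$

*satisfies $D^TQD\preceq B$ and $w^TQw+\chi(w)>0$ for all $w\ne0$.*

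*Proof.* We claim that, for all large $\kappa$,

$$
d^TBd+\chi(w)+\kappa\|Dd-w\|^2>0\qquad\forall(d,w)\ne0. \tag{3.7}
$$

Otherwise (3.7) fails at unit vectors $(d^k,w^k)\to(d,w)$ with $\kappa_k\to\infty$. Since $\chi$ is bounded below on the unit ball, $w=Dd$, and hence $d\ne0$. Lower semicontinuity gives $d^TBd+\chi(Dd)\le0$, a contradiction.

Setting $w=0$ in (3.7) shows that $B+\kappa D^TD$ is positive definite. Consequently

$$
w^TQw=\min_d\{d^TBd+\kappa\|Dd-w\|^2\}.
$$

Taking $w=Dd$ gives $D^TQD\preceq B$. Applying (3.7) at the minimizing $d$ gives the other inequality. □

**Theorem 3.3.** *Suppose that the second-order sufficient conditions relative to $X$ hold at $(x^*,y^*)$, and let $0<\gamma<\gamma^*$. Then there exist $Q^*\in\mathbb S^p$, $r_0>0$, and $\delta>0$ such that the following hold for every $r\ge r_0$.*

(a) *For all $x\in N(x^*,\delta)$ and $(y,Q)\in Y\times\mathbb S^p$,*

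$$
\mathcal L_r(x^*,y,Q)\le\mathcal L_r(x^*,y^*,Q^*)=f(x^*)\le\mathcal L_r(x,y^*,Q^*)-\frac\gamma2\|x-x^*\|^2. \tag{3.8}
$$

(b) *There exist $\delta_r\in(0,\delta]$ and a neighborhood $\mathcal V_r$ of $(y^*,Q^*)$ in $Y\times\mathbb S^p$ such that, for every $(y,Q)\in\mathcal V_r$, the function $\mathcal L_r(\cdot,y,Q)$ is $C^{1,1}$ and strongly convex with modulus $\gamma$ on $N(x^*,\delta_r)$.*

(c) *For $x\in X\cap N(x^*,\delta)$, we have $L_r(x,\lambda^*,\mu^*)\ge\mathcal L_r(x,y^*,Q^*)$. In particular, $(x^*,\lambda^*,\mu^*)$ is a local saddle point of $L_r$.*

*Proof.* The proof has five steps.

*Step 1: choice of $Q^*$.* Put $\chi(w)=\omega(w_X)$ if

$$
w_h=0,\qquad(w_G)_i=0\ \ (i\in J),\qquad(w_G)_i\le0\ \ (i\in I\setminus J), \tag{3.9}
$$

and put $\chi(w)=+\infty$ otherwise. For $d\ne0$, the value $\chi(Ad)$ is $\omega(d)$ if $d\in M(x^*)$, and $+\infty$ if not. Choose $\gamma'\in(\gamma,\gamma^*)$ and apply Lemma 3.2 with $B=H-\gamma'\mathrm{Id}$ and $D=A$. We obtain $Q^*$ such that

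$$
H-A^TQ^*A\succ\gamma\,\mathrm{Id},\qquad w^TQ^*w+\chi(w)>0\quad\forall w\ne0. \tag{3.10}
$$

*Step 2: growth in the space of constraint values.* We show that there are $r_1,\rho,c>0$ such that

$$
\Pi_r(z^*+w,y^*)+\tfrac12w^TQ^*w\ge y^{*T}w+c\|w\|^2\qquad(r\ge r_1,\ \|w\|\le\rho). \tag{3.11}
$$

By complementarity and (2.5), every $v\in K-z^*$ satisfies

$$
v_h=0,\qquad(v_G)_i\le0\ \ (i\in I),\qquad-\lambda^{*T}v_G\ge0,\qquad-\nu^{*T}v_X\ge-C\|v_X\|^2. \tag{3.12}
$$

Suppose that (3.11) fails. Since $\Pi_r$ is nondecreasing in $r$, there are $w^k\to0$ and $v^k\in K-z^*$ with

$$
-y^{*T}v^k+k\tau(w^k-v^k)+\tfrac12w^{kT}Q^*w^k<\tfrac1k\|w^k\|^2. \tag{3.13}
$$

We have $\|v_X^k\|^2\le2\|w^k\|^2+4\tau(w^k-v^k)$. Hence, for a constant $C_1$,

$$
-\lambda^{*T}v_G^k+(k-4C)\tau(w^k-v^k)<C_1\|w^k\|^2. \tag{3.14}
$$

For $k>4C$ both terms on the left are nonnegative, so $t_k=\|w^k\|>0$. By (3.3), $\|w^k-v^k\|=o(t_k)$. Along a subsequence, $w^k/t_k$ and $v^k/t_k$ therefore converge to the same unit vector $w$.

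For $i\in J$, (3.12) and (3.14) give $(v_G^k)_i=O(t_k^2)$. Together with (3.12), this shows that $w$ satisfies (3.9). In (3.13), drop the nonnegative terms $-\lambda^{*T}v_G^k$ and $k\tau(w^k-v^k)$, and divide by $t_k^2/2$. Since $x^*+v_X^k\in X$, the lower limit gives

$$
\omega(w_X)+w^TQ^*w\le0.
$$

This contradicts (3.10), so (3.11) holds.

*Step 3: the infimum (3.4) is locally a convex envelope minus a quadratic.* Choose $r_0>\max\{r_1,2/\rho,2C\}$ and fix $r\ge r_0$. Write $\pi=(y,Q)$ and $\pi^*=(y^*,Q^*)$. On the ball $\mathbb B=\{w\mid\|w\|\le2/r\}$, define

$$
W_\pi(w)=\Pi_r(z^*+w,y)+\tfrac12w^TQw,
$$

and let $V_\pi$ be the convex envelope of $W_\pi$ on $\mathbb B$. By Carathéodory's theorem and compactness, every $w\in\mathbb B$ has a finite representation

$$
w=\sum_k\theta_kw_k,\qquad V_\pi(w)=\sum_k\theta_kW_\pi(w_k),\qquad w_k\in\mathbb B,\quad\theta_k>0,\quad\sum_k\theta_k=1. \tag{3.15}
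$$

Using (3.11), and taking $v=z^*$ in (3.2), we find $\Lambda>0$ such that

$$
y^{*T}w+c\|w\|^2\le W_{\pi^*}(w)\le y^{*T}w+\Lambda\|w\|^2\qquad(w\in\mathbb B). \tag{3.16}
$$

Let $\varepsilon_\pi=\max_{\mathbb B}|W_\pi-W_{\pi^*}|$. By Proposition 3.1(i), $\varepsilon_\pi\to0$ as $\pi\to\pi^*$. Moreover,

$$
y^{*T}w-\varepsilon_\pi\le V_\pi(w)\le y^{*T}w+\Lambda\|w\|^2+\varepsilon_\pi\qquad(w\in\mathbb B). \tag{3.17}
$$

Let $\|w\|\le1/r$, $b\in\partial V_\pi(w)$, and $0<t\le1/r$. Apply the subgradient inequality at the points $w+te$ with $\|e\|=1$. By (3.17),

$$
\|b-y^*\|\le\frac{\Lambda(\|w\|+t)^2+2\varepsilon_\pi}{t}.
$$

Since $t$ can be taken arbitrarily small,

$$
\sup_{b\in\partial V_\pi(w)}\|b-y^*\|\to0\qquad\text{as }(w,\pi)\to(0,\pi^*). \tag{3.18}
$$

In (3.15) we have $W_\pi(w_k)\ge V_\pi(w)+b^T(w_k-w)$ for each $k$, and equality holds on average. Hence equality holds for every $k$. By (3.16),

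$$
c\|w_k\|^2\le\varepsilon_\pi+V_\pi(w)-b^Tw+(b-y^*)^Tw_k.
$$

Thus (3.17) and (3.18) imply, uniformly over the representations (3.15),

$$
\max_k\|w_k\|\to0\qquad\text{as }(w,\pi)\to(0,\pi^*). \tag{3.19}
$$

Now let $\|w\|\le1/r$. For any family admissible in (3.4), the points $w+\xi_k$ lie in $\mathbb B$. Since $\sum_k\theta_k\xi_k=0$,

$$
\sum_k\theta_k\Big[\Pi_r(z^*+w+\xi_k,y)+\tfrac12\xi_k^TQ\xi_k\Big]
=\sum_k\theta_kW_\pi(w+\xi_k)-\tfrac12w^TQw.
$$

The right side is at least $V_\pi(w)-\frac12w^TQw$. For $(w,\pi)$ near $(0,\pi^*)$, the family $\xi_k=w_k-w$ is admissible by (3.19), and it attains this bound. Put $w(x)=\Phi(x)-z^*$. We conclude that, for $(x,\pi)$ near $(x^*,\pi^*)$,

$$
\mathcal L_r(x,\pi)=f(x)-\tfrac12w(x)^TQw(x)+V_\pi(w(x)). \tag{3.20}
$$

*Step 4: strong convexity and the saddle inequalities.* For $x^0$ near $x^*$ and $b\in\partial V_\pi(w(x^0))$, let

$$
F(x)=f(x)-\tfrac12w(x)^TQw(x)+V_\pi(w(x^0))+b^T(w(x)-w(x^0)). \tag{3.21}
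$$

By (3.20), $F\le\mathcal L_r(\cdot,\pi)$ near $x^*$, with equality at $x^0$. The Hessian of $F$ is

$$
\nabla^2f(x)+\sum_{i=1}^p(b-Qw(x))_i\nabla^2\Phi_i(x)-\Phi'(x)^TQ\Phi'(x).
$$

By (3.18), it tends to $H-A^TQ^*A$ as $(x,x^0,\pi)\to(x^*,x^*,\pi^*)$. In view of (3.10), we can choose $\delta_r$ and $\mathcal V_r$ so that all functions (3.21) with $x^0\in N(x^*,\delta_r)$ and $\pi\in\mathcal V_r$ are strongly convex with modulus $\gamma$ on that ball. For fixed $\pi$, their pointwise maximum is $\mathcal L_r(\cdot,\pi)$. Hence this function is strongly convex with the same modulus.

Take $\pi=\pi^*$ and $x^0=x^*$. By (3.17) and (3.18), $V_{\pi^*}(0)=0$ and $b=y^*$. Therefore $F(x^*)=f(x^*)$ and $\nabla F(x^*)=\nabla f(x^*)+A^Ty^*=0$. This proves the equality and the right inequality of (3.8) on $N(x^*,\delta_r)$. The left inequality follows from Proposition 3.1(iv).

Since $\mathcal L_r$ is nondecreasing in $r$, the radius $\delta=\delta_{r_0}$ serves in (3.8) for all $r\ge r_0$. We reduce the other radii $\delta_r$, if necessary, so that $\delta_r\le\delta$. This proves (a). Part (c) follows from (a), Proposition 3.1(iv), and the inequality $L_r(x^*,\lambda,\mu)\le f(x^*)$, obtained by taking $u=0$ in (3.1).

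*Step 5: smoothness.* For $(z,y)$ near $(z^*,y^*)$, choose a minimizer $v$ as in Proposition 3.1(i), and put $e=z-v$. Let $\bar e$ be a limit point of these vectors as $(z,y)\to(z^*,y^*)$. Then $-\bar e\in K-z^*$. By continuity, (3.16), and (3.12),

$$
0=\Pi_r(z^*,y^*)=y^{*T}\bar e+r\tau(\bar e)\ge(r-2C)\tau(\bar e).
$$

Thus $e\to0$. Use the same $v$ at the points $z\pm\zeta$. Since $\tau$ is $C^2$ near $0$, there is $\Lambda_1$ such that, for all small $\zeta$ and uniformly for $(z,y)$ near $(z^*,y^*)$,

$$
\Pi_r(z+\zeta,y)+\Pi_r(z-\zeta,y)-2\Pi_r(z,y)\le r[\tau(e+\zeta)+\tau(e-\zeta)-2\tau(e)]\le\Lambda_1\|\zeta\|^2.
$$

Translate the points in (3.15) by $\pm\zeta$ and use (3.19). For $(w,\pi)$ near $(0,\pi^*)$, small $\zeta$, and a constant $\Lambda_2$, we obtain

$$
0\le V_\pi(w+\zeta)+V_\pi(w-\zeta)-2V_\pi(w)\le\Lambda_2\|\zeta\|^2.
$$

The mollifications of $V_\pi$ therefore have Hessians between $0$ and $\Lambda_2\mathrm{Id}$ near $0$, and so $V_\pi$ is $C^{1,1}$ there. After shrinking $\delta_r$ and $\mathcal V_r$, formula (3.20) completes the proof of (b). □

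The proof uses $Q^*$ only through (3.10), which is an open condition. Hence the matrix may also be fixed in advance. It is enough to evaluate (3.6), with $\gamma'$ and $\kappa$ as in Step 1, from the derivatives at any primal-dual point sufficiently close to $(x^*,y^*)$.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, fix $r\ge r_0$. The local dual function*

$$
\theta_r(\pi)=\min_{x\in N(x^*,\delta_r)}\mathcal L_r(x,\pi)
$$

*is concave, and its maximum is $\theta_r(y^*,Q^*)=f(x^*)$. For $\pi\in\mathcal V_r$, this minimization is a strongly convex problem whose unique solution $x(\pi)$ satisfies*

$$
\frac\gamma2\|x(\pi)-x^*\|^2\le f(x^*)-\theta_r(\pi). \tag{3.22}
$$

*Proof.* Concavity follows from Proposition 3.1(ii), and the value of the maximum from (3.8). Strong convexity bounds the left side of (3.22) by $\mathcal L_r(x^*,\pi)-\theta_r(\pi)$. Now apply (3.8). □

We turn to the converse of Theorem 3.3.

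**Theorem 3.5.** *If $(x^*,y^*,Q^*)$ is a local saddle point of $\mathcal L_r$ for some $r>0$, then $x^*$ is a local optimal solution of (P) and the saddle value is $f(x^*)$. If, moreover, (3.8) holds on a ball $N(x^*,\delta)$ for some $\gamma>0$, then the conditions of Definition 2.2 hold at $(x^*,y^*)$, with $\gamma^*\ge\gamma$.*

*Proof.* By (2.2) and Proposition 3.1(iii), the saddle value equals $f(x^*)+\sup_y\Pi_r(\Phi(x^*),y)$. For $\nu=0$,

$$
\Pi_r(\Phi(x^*),y)\ge\lambda^TG(x^*)+\mu^Th(x^*).
$$

The supremum is finite and $x^*\in X$, so $x^*$ is feasible. The supremum is then zero, attained at $y=0$. For feasible $x$ near $x^*$, Proposition 3.1(iv) gives $f(x^*)\le\mathcal L_r(x,y^*,Q^*)\le f(x)$.

Now assume (3.8). Since $\widehat\Pi_r\le\Pi_r$, for all $v\in K$ and $x\in N(x^*,\delta)$ we have

$$
f(x)+y^{*T}(\Phi(x)-v)+r\tau(\Phi(x)-v)\ge f(x^*)+\frac\gamma2\|x-x^*\|^2. \tag{3.23}
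$$

Taking $v=z^*$ and differentiating at $x^*$ gives $\nabla f(x^*)+A^Ty^*=0$. Taking $x=x^*$ and $v=(G(x^*),0,x')$ with $x'\in X$ gives (2.5), with $C=r/2$. If $g_i(x^*)<0$, take $x=x^*$ and increase the $i$th coordinate of $v=z^*$ by a small $t>0$. Then $-\lambda_i^*t+O(t^2)\ge0$, so $\lambda_i^*=0$. Thus condition (1) holds.

Let $d\in M(x^*)$ be a unit vector with $\omega(d)<\infty$. Choose $x^k=x^*+t_kd^k\in X$ realizing the lower limit (2.4). Define $v^k\in K$ by $v_h^k=0$, $v_X^k=x^k$, and

$$
(v_G^k)_i=0\quad(i\in J),\qquad(v_G^k)_i=\min\{g_i(x^k),0\}\quad(i\notin J).
$$

By (2.3), $\Phi(x^k)-v^k=o(t_k)$. Hence the left side of (3.23) at $(x^k,v^k)$ equals

$$
L(x^k,\lambda^*,\mu^*)+o(t_k^2)=f(x^*)-t_k\nu^{*T}d^k+\frac{t_k^2}2d^{kT}Hd^k+o(t_k^2).
$$

Subtracting $f(x^*)$, dividing by $t_k^2/2$, and passing to the limit gives $d^THd+\omega(d)\ge\gamma$. □

The additional multiplier $Q$ enters $\mathcal L_r$ concavely but not linearly. We next determine when linear multipliers can replace it. For this purpose we fix $m$ and consider problems with $l=0$ and $X=\mathbb R^n$, where $n$ is arbitrary.

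**Definition 3.6.** A *monotone scheme with $q$ linear multipliers* is a family of real-valued functions, independent of the problem, of the form

$$
\Psi_r(a,\lambda,\eta)=\psi_{r,0}(a,\lambda)+\sum_{k=1}^q\eta_k\psi_{r,k}(a,\lambda),\qquad
r>0,\ a\in\mathbb R^m,\ \lambda\in\mathbb R^m_+,\ \eta\in E_r\subseteq\mathbb R^q, \tag{3.24}
$$

such that $\Psi_r$ is nondecreasing in $a$ and nonpositive for $a\le0$. The scheme is *convexifying* if, whenever the weak second-order sufficient conditions hold at $(x^*,\lambda^*)$, for every sufficiently large $r$ there is $\eta\in E_r$ such that

$$
\varphi(x)=f(x)+\Psi_r(G(x),\lambda^*,\eta)
$$

is convex near $x^*$ and satisfies $\varphi(x)\ge\varphi(x^*)=f(x^*)$ there.

No regularity is required of the functions $\psi_{r,k}$. The function (3.1) with $l=0$ comes from a monotone scheme with $q=0$.

**Theorem 3.7.** *If $m\le4$, the least number of linear multipliers in a convexifying monotone scheme is $m(m-1)/2$. If $m\ge5$, no monotone scheme with finitely many linear multipliers is convexifying.*

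*Proof.* We treat the construction and the two lower bounds separately.

*Case 1: construction for $m\le4$.* Let $c_r$ be the convex envelope on $\mathbb R^2$ of the nonnegative function

$$
a\mapsto a_1a_2+\|a\|^2/r+r\|a_+\|^2,\qquad a_+=\max\{a,0\}.
$$

Put $\beta_r(a)=c_r(a)-a_1a_2-\|a\|^2/r$. Expanding the quadratic terms gives

$$
\beta_r(a)=\inf\sum_k\theta_k\big[r\|(a+\xi_k)_+\|^2+\xi_{k,1}\xi_{k,2}+\|\xi_k\|^2/r\big],
$$

where the infimum is over finite convex combinations with $\sum_k\theta_k\xi_k=0$. Thus $\beta_r$ is nondecreasing, and $\beta_r(0)=0$. It follows that

$$
\Psi_r(a,\lambda,\eta)=\sum_i\lambda_i\frac{e^{ra_i}-1}r+\sum_{i<j}\eta_{ij}\beta_r(a_i,a_j),\qquad\eta\ge0, \tag{3.25}
$$

is a monotone scheme with $m(m-1)/2$ linear multipliers.

Assume the weak second-order sufficient conditions. Let $S=\{d\mid\nabla g_i(x^*)^Td=0,\ i\in J\}$, and let $A_0$ have rows $\nabla g_i(x^*)^T$, $i\in I\setminus J$. Apply Lemma 3.2 on $S$, with $B=H-\gamma\,\mathrm{Id}$ for a small $\gamma>0$, $D=A_0$, and $\chi$ the indicator of the nonpositive orthant. We obtain a copositive matrix $Q$ such that $H-A_0^TQA_0$ is positive definite on $S$.

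By Diananda's theorem [18], a copositive matrix of order at most four is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix $\Xi$. We may take $\Xi$ to have zero diagonal. Then $H-A_0^T\Xi A_0$ is positive definite on $S$. Put $\eta_{ij}=\Xi_{ij}$ for $i,j\in I\setminus J$, and $\eta_{ij}=0$ otherwise.

We can now write $\varphi=F_r+V\circ G$, where $V(a)=\sum_{i<j}\eta_{ij}c_r(a_i,a_j)$ and $F_r$ is $C^2$. We have $F_r(x^*)=f(x^*)$, $\nabla F_r(x^*)=0$, and

$$
\nabla^2F_r(x^*)=H-A_0^T\Xi A_0+r\sum_{i\in J}\lambda_i^*\nabla g_i(x^*)\nabla g_i(x^*)^T+O(1/r).
$$

This matrix is positive definite for all large $r$ by Finsler's lemma, which is the first assertion of Lemma 3.2 with $\chi$ the indicator of $\{0\}$.

The function $V$ is convex and satisfies $0\le V(a)\le\mathrm{const}\cdot\|a-G(x^*)\|^2$. Its subgradients therefore tend to zero as $a\to G(x^*)$. As in Step 4, $\varphi$ is a maximum of strongly convex functions near $x^*$. Also $\varphi\ge F_r\ge f(x^*)=\varphi(x^*)$ there. Hence (3.25) is convexifying.

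For the lower bounds, fix a convexifying scheme. We test it on problems with $n=m$, $G(x)=-x$, $x^*=0$, $\lambda^*=0$, and $f$ a copositive quadratic form plus $\varepsilon\|x\|^2$. These problems satisfy the weak conditions. Each argument uses finitely many of them, so we may fix one large $r$ after choosing $\varepsilon$. Each resulting $\varphi$ is convex and nonnegative near $0$, and $\varphi\le f$ on $\mathbb R^m_+$. Let $e_i$ denote the coordinate vectors.

*Case 2: the bound $q\ge m(m-1)/2$.* Take $f_0=\varepsilon\|x\|^2$ and $f_{ij}=x_ix_j+\varepsilon\|x\|^2$ for $i<j$, with corresponding multipliers $\eta^0$ and $\eta^{ij}$. For each of these problems and for small $x\ge0$, convexity gives

$$
0\le\varphi(x)\le\frac1m\sum_kf(mx_ke_k)=\varepsilon m\|x\|^2.
$$

Consequently

$$
\big|\Psi_r(-x,0,\eta^0)-\Psi_r(-x,0,\eta^{ij})-x_ix_j\big|\le\varepsilon m\|x\|^2.
$$

Evaluate the differences $\Psi_r(-x,0,\eta^0)-\Psi_r(-x,0,\eta^{ij})$ at $x=t(e_k+e_{k'})$, $k<k'$, for one small $t>0$, and divide by $t^2$. The resulting square matrix has order $m(m-1)/2$, and its entries are within $2\varepsilon m$ of those of the identity. It is therefore nonsingular for small $\varepsilon$. By (3.24), its rank is at most $q$.

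*Case 3: impossibility for $m\ge5$.* The Horn form

$$
\mathcal H(u)=\Big(\sum_{i=1}^5u_i\Big)^2-4\sum_{i=1}^5u_iu_{i+1},\qquad u_6=u_1,
$$

is copositive [19]. It vanishes at the five vectors $e_i+e_{i+1}$, with indices taken cyclically. For $1\le j,k\le q+5$ and $0<\varepsilon<1/4$, put

$$
f_j(x)=\mathcal H(2^{-j}x_1,x_2,\dots,x_5)+\varepsilon\|x\|^2,\qquad s^k=(2^{k+2},1,1,1,1,0,\dots,0).
$$

Let $\varphi_j$ be the function that the scheme assigns to $f_j$. For a sufficiently small $t>0$, define $T_{jk}=t^{-2}\varphi_j(ts^k)$. Since $0\le T_{jk}\le f_j(s^k)$, these entries are bounded independently of $\varepsilon$, $r$, and $t$.

If $j>k$, then $\alpha=2^{k+2-j}\le2$, and

$$
(\alpha,1,1,1,1)=\frac\alpha2\big[(e_1+e_2)+(e_3+e_4)+(e_5+e_1)\big]+\Big(1-\frac\alpha2\Big)\big[(e_2+e_3)+(e_4+e_5)\big].
$$

Hence $s^k$ is a sum of five nonnegative vectors $v^i$ with $f_j(v^i)=\varepsilon\|v^i\|^2$. Convexity yields

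$$
0\le T_{jk}\le\frac15\sum_{i=1}^5f_j(5v^i)\le5\varepsilon\|s^k\|^2\qquad(j>k). \tag{3.26}
$$

For the diagonal entries we use monotonicity. The function $\varphi_k-f_k$ is nonincreasing in $x$, and $\varphi_k\ge0$ near $0$. Since $\mathcal H(4,1,1,1,1)=20$ and $\mathcal H(4,3,1,1,1)=16$,

$$
T_{kk}\ge f_k(s^k)-f_k(s^k+2e_2)=4-8\varepsilon>2. \tag{3.27}
$$

By (3.26), (3.27), and the boundedness of the entries, $\det T\ge2^{q+5}-O(\varepsilon)$. Thus $T$ has rank $q+5$ when $\varepsilon$ is small.

On the other hand, $f_j$ is a polynomial of degree two in $2^{-j}$, so the matrix $(f_j(s^k))$ has rank at most three. By (3.24), the remaining part of $T$ has rank at most $q+1$. Hence $\operatorname{rank}T\le q+4$, a contradiction. □

**Example 3.8.** Consider

$$
\min\ f(x)=\tfrac32(x_1^2+x_2^2)+4x_1x_2\quad\text{s.t.}\quad G(x)=-x\le0,\quad x\in X=\mathbb R^2. \tag{3.28}
$$

The weak conditions hold at $x^*=0$, $y^*=0$, with $\gamma^*=3$. The strong conditions fail because $\nabla^2f$ has the eigenvalue $-1$. For every $r$ and $\sigma$, we have $L_r(\cdot,0)=f$ on $\mathbb R^2_+$, so $L_r(\cdot,0)$ is not convex on any neighborhood of $0$.

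Take $\sigma(u)=\frac12\|u\|^2$ and $r=10$. Let $Q^*$ have $G$-block $\left(\begin{smallmatrix}2&4\\4&2\end{smallmatrix}\right)$ and zeros elsewhere. Put

$$
W(x)=x_1^2+x_2^2+4x_1x_2+5\|(-x)_+\|^2,
$$

$$
V(x)=\begin{cases}\frac23(x_1+x_2)^2,&x_1+4x_2\ge0\text{ and }4x_1+x_2\ge0,\\ W(x),&\text{otherwise.}\end{cases}
$$

The function $V$ is $C^1$, each of its quadratic pieces is convex, and $V\le W$. Every $x$ in the cone of the first case is a convex combination of $t(4,-1)$ and $t(-1,4)$, where $t=(x_1+x_2)/3$. At both points $W$ equals $6t^2=V(x)$. Thus $V$ is the convex envelope of $W$. The displacements used are $O(\|x\|)$, so they are admissible in (3.4) for small $x$. Therefore, near $0$,

$$
\mathcal L_{10}(x,0,Q^*)=\tfrac12\|x\|^2+V(x), \tag{3.29}
$$

which is strongly convex and is minimized at $0$.

This example also shows that $C^{1,1}$ cannot be improved to $C^2$ for any monotone Lagrangian. Suppose that $\Psi$ is nondecreasing and $C^2$, and that $f(x)+\Psi(-x)$ has a local minimum at $0$. Then $\nabla\Psi(0)=0$. Each partial derivative of $\Psi$ is nonnegative and vanishes at $0$, so $\nabla^2\Psi(0)=0$. This would force $\nabla^2f\succeq0$, which is false.

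In summary, under Definition 2.2 and for all large $r$, the optimal value near $x^*$ is

$$
f(x^*)=\max_{(y,Q)\in\mathcal V_r}\ \min_{x\in N(x^*,\delta_r)}\mathcal L_r(x,y,Q), \tag{3.30}
$$

where every inner problem is strongly convex and $C^{1,1}$, and the outer objective is concave. The neighborhoods in (3.30) may depend on $r$. Evaluating $\mathcal L_r$ involves a convex envelope, and we make no claim that this can be done efficiently in general.

## References

[1] M. R. Hestenes, "Multiplier and gradient methods," *Journal of Optimization Theory and Applications*, vol. 4, pp. 303–320, 1969.

[2] M. J. D. Powell, "A method for nonlinear constraints in minimization problems," in *Optimization*, R. Fletcher, Ed., pp. 283–298, Academic Press, London, 1969.

[3] R. T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM Journal on Control*, vol. 12, pp. 268–285, 1974.

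[4] X. L. Sun, D. Li, and K. I. M. McKinnon, "On saddle points of augmented Lagrangians for constrained nonconvex optimization," *SIAM Journal on Optimization*, vol. 15, pp. 1128–1146, 2005.

[5] W. Zhao, J. Zhang, and J. Zhou, "Existence of local saddle points for a new augmented Lagrangian function," *Mathematical Problems in Engineering*, vol. 2010, Article ID 324812, 2010.

[6] A. Shapiro and J. Sun, "Some properties of the augmented Lagrangian in cone constrained optimization," *Mathematics of Operations Research*, vol. 29, pp. 479–491, 2004.

[7] M. V. Dolgopolik, "Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property," arXiv:1707.05747.

[8] N. T. V. Hang and M. E. Sarabi, "Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems," arXiv:2010.11379.

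[9] A. De Marchi and P. Mehlitz, "Local properties and augmented Lagrangians in fully nonconvex composite optimization," arXiv:2309.01980.

[10] R. T. Rockafellar, "Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality," *Mathematical Programming*, vol. 198, pp. 159–194, 2023.

[11] S. Wang, C. Ding, Y. Zhang, and X. Zhao, "Strong variational sufficiency for nonlinear semidefinite programming and its implications," arXiv:2210.04448.

[12] J. Tind and L. A. Wolsey, "An elementary survey of general duality theory in mathematical programming," *Mathematical Programming*, vol. 21, pp. 241–261, 1981.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[14] D. H. Martin and D. H. Jacobson, "Copositive matrices and definiteness of quadratic forms subject to homogeneous linear inequality constraints," *Linear Algebra and Its Applications*, vol. 35, pp. 227–258, 1981.

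[15] B. Kirchheim and J. Kristensen, "Differentiability of convex envelopes," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 333, pp. 725–728, 2001.

[16] E. A. Yıldırım, "An alternative perspective on copositive and convex relaxations of nonconvex quadratic programs," arXiv:2006.00301.

[17] M. Gabl and I. Bomze, "Finding quadratic underestimators for optimal value functions of nonconvex all-quadratic problems via copositive optimization," arXiv:2409.20355.

[18] P. H. Diananda, "On non-negative forms in real variables some or all of which are non-negative," *Proceedings of the Cambridge Philosophical Society*, vol. 58, pp. 17–25, 1962.

[19] M. Hall and M. Newman, "Copositive and completely positive quadratic forms," *Proceedings of the Cambridge Philosophical Society*, vol. 59, pp. 329–339, 1963.
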